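# The Value of Branching on Convex Variables in Global Minimization of Linearly Constrained Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rectangular branch and bound with Lagrangian bounds for separable quadratic functions over a polytope. Splitting the range of a convex variable never raises the lower bound. We determine how much such splits can nevertheless shorten the search. Fix $p\geq1$, and suppose that a bound is proved with $N$ boxes by splitting the concave variables and $p$ convex ones. Without the convex splits, the number of boxes needed in the worst case is $\Theta(N^{p+1})$ for covers and $N^{\Theta(\log N)}$ for branch and bound trees. Thus one convex variable can give a superpolynomial saving, but a fixed number of them cannot give an exponential one. When $p$ grows, the saving can be exponential. The upper estimates hold for nonlinear programs on compact sets in which the $p$ variables enter through additive convex terms.

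**Key words:** Global optimization, quadratic programming, reduced-space branch and bound, Lagrangian duality, Helly's theorem

## 0. Introduction

After a linear change of variables, a quadratic program over a polytope $\Omega$ takes the form

$$\alpha=\min_{v\in\Omega}\phi(v),\qquad \phi(v)=\sum_i (d_iv_i^2+c_iv_i).$$

We call $v_i$ *concave* if $d_i<0$ and *convex* otherwise. Barrientos and Correa [2] enclose $\Omega$ in a box, cover it by smaller boxes, and bound $\phi$ on each of them by Lagrangian duality. Their algorithm bisects the longest side of a box, whatever the sign of its coefficient.

The usual practice is to leave the convex variables alone, as in Falk and Soland [9] and Vavasis [18]. The reason is that when a convex variable is split, the smaller of the two new bounds equals the old one. We ask whether anything is lost by this practice. *How many more boxes may be needed if the convex variables are never split?*

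The closest earlier work concerns methods that subdivide only some of the variables. Their convergence is studied by Ben-Tal et al. [5], Epperly and Pistikopoulos [8] and Tuy [16]. Kannan and Barton [12] compare the convergence orders of full-space and reduced-space bounds. These papers do not compare the sizes of the smallest trees. In integer programming, tree sizes have been compared for different branching rules [7] and for branching against cutting planes [3, 10]. We know of no such result for splits of convex variables.

Suppose that $N$ boxes prove a bound when $p$ convex variables may be split. We obtain the following estimates for the number of boxes needed without those splits.

| | Always sufficient | Necessary in examples |
|---|---|---|
| Covers, $N\geq p+1$ | $\big(eN/(p+1)\big)^{p+1}$ | $\big((N-1)/(p+1)\big)^{p+1}$ |
| Trees | $N^{1+p(p+1)\ln N}$ | $N^{\Omega(p\log N)}$, for $N$ large relative to $p$ |

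The examples are separable quadratic programs of size polynomial in $N$. In each of them, $N$ boxes obtained by bisection close the duality gap exactly. Without convex splits, the number in the last column is needed to close any part of it. If the multipliers are bounded and a small loss in the bound is accepted, we also find the correct dependence of the exponent on $p$ for trees.

Several tools come from elsewhere. We use the bases of generalized linear programming [1], optimization by centerpoints [4], and the center of gravity method [11, 13]. Replacing a bit by a parity, so as to turn the depth of a tree into its size, is a device of proof complexity [17]. The counting in Proposition 3.3 follows the games of Pudlák and Impagliazzo [14].

Section 1 treats covers and Section 2 treats trees, both for general programs. In Section 3 we construct quadratic programs from a question game. Section 4 contains the two examples.

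## 1. Removing the Convex Variables from a Cover

We consider the program

$$\text{(P)}\qquad \alpha=\min\{f_0(y,x): f_i(y,x)\leq0,\ i\in\{1,\dots,m\},\ y\in Y,\ x\in X\},$$

where $Y\subset\mathbb R^k$ is nonempty and compact, $X\subset\mathbb R^p$ is nonempty, compact and convex, and

$$f_i(y,x)=g_i(y)+h_i(x),\qquad i\in\{0,\dots,m\}. \tag{1}$$

The functions $g_i$ are continuous and the functions $h_i:\mathbb R^p\to\mathbb R$ are convex. Nothing else is assumed about $y$. It may include further convex variables, or integer variables.

A *cell* is a nonempty set $R\times Z$, with $R\subset Y$ closed and $Z\subset X$ closed and convex. Its dual bound is

$$\gamma(R\times Z)=\sup_{u\in\mathbb R^m_+}\ \min_{(y,x)\in R\times Z}L(y,x,u),\qquad L=f_0+\sum_{i=1}^m u_if_i .$$

A *cover* is a finite family $\Lambda$ of cells with union $Y\times X$. The intermediate dual value $\gamma(\Lambda)$ of [2] is the least bound of its cells, and $\gamma(\Lambda)\leq\alpha$. We say that $\Lambda$ *proves* $\tau\in\mathbb R$ if $\gamma(\Lambda)\geq\tau$. A cover is *reduced* if $Z=X$ in every cell. It is *rectangular* if $Y$, $X$ and all the cells are boxes.

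For a fixed $\tau$, put

$$V_R(x)=\sup_{u\in\mathbb R^m_+}\min_{y\in R}L(y,x,u),\qquad S(R)=\{x\in X:V_R(x)<\tau\}.$$

LEMMA 1.1. *The set $S(R)$ is convex, and $S(R')\subset S(R)$ when $R'\subset R$. Moreover,*

$$\gamma(R\times Z)=\min_{x\in Z}V_R(x). \tag{2}$$

*In particular, $\gamma(R\times Z)\geq\tau$ if and only if $S(R)\cap Z=\emptyset$.*

*Proof.* By (1), $\min_{y\in R}L(y,x,u)$ is convex in $x$. It is also concave in $u$ and continuous. Hence $V_R$ is convex and lower semicontinuous, and clearly $V_{R'}\geq V_R$. Since $Z$ is compact and convex, the minimax theorem [15] allows us to exchange the supremum over $u$ with the minimum over $Z$. This gives (2). □

Equality (2) shows that subdividing $Z$ alone never raises the bound.

We shall use Helly's theorem [6] in the following form: a finite family of convex subsets of $\mathbb R^p$ with empty intersection has a subfamily of at most $p+1$ sets with empty intersection.

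THEOREM 1.2. *If a cover with $N$ cells proves $\tau$, then so does a reduced cover with at most $\sum_{i=1}^{p+1}\binom Ni$ cells. The second cover can be taken rectangular if the first is.*

*Proof.* Let the cells be $R_j\times Z_j$, and fix $y\in Y$. Every $x\in X$ belongs to some $Z_j$ for which $y\in R_j$, and then $x\notin S(R_j)$. Hence the sets $S(R_j)$ with $y\in R_j$ have empty intersection.

By Helly's theorem, this remains true for a set $I$ of at most $p+1$ of these indices. The set $R_I=\bigcap_{j\in I}R_j$ contains $y$, and

$$S(R_I)\subset\bigcap_{j\in I}S(R_j)=\emptyset .$$

The cells $R_I\times X$ obtained as $y$ varies form the required cover. □

For $N\geq p+1$, the sum in the theorem is at most $(eN/(p+1))^{p+1}$.

## 2. Removing the Convex Variables from a Tree

A *tree* is a finite binary tree of cells with root $Y\times X$. An inner node $R\times Z$ is divided by a *$y$-split* $R=R'\cup R''$ or by an *$x$-split* $Z=Z'\cup Z''$. The leaves form a cover, and the tree proves $\tau$ if that cover does.

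A tree is *reduced* if it has no $x$-split. It is *rectangular* if the root is a box and each split divides one side at an interior point. When the algorithm of [2] stops with tolerance $\varepsilon$, it has built a rectangular tree proving $\alpha-\varepsilon$.

Throughout this section, $T$ is a tree proving $\tau$, with leaves $R_j\times Z_j$, $j\in\{1,\dots,N\}$. *All the trees constructed below are rectangular when $T$ is.*

We begin with a case in which the $x$-splits are useless.

PROPOSITION 2.1. *Suppose that the $y$-splits of $T$ are identical at nodes having the same set $R$. Then a reduced tree with at most $N$ leaves proves $\tau$.*

*Proof.* We grow the reduced tree from its root, using only splits of $T$. A node $R\times X$ with $S(R)=\emptyset$ becomes a leaf.

Otherwise, take $x\in S(R)$ and descend in $T$. At each $x$-split, choose a child that keeps $x$. At the $y$-splits, repeat the choices that led to $R$, which is possible by hypothesis. By Lemma 1.1, every node met has bound less than $\tau$, so none is a leaf. The descent therefore reaches a $y$-split of $R$, and we copy it.

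Different nodes of the new tree have different sequences of choices, so they copy different nodes of $T$. Hence there are at most $N-1$ splits. □

Longest-side bisection, with ties broken by index, satisfies this hypothesis. The convex splits made by that rule thus save nothing. They can help only when different parts of $X$ receive different $y$-splits.

The general case rests on the following operation.

**The Probing.** Let $R\subset Y$ be closed and nonempty, and let $x\in X$. Descend in $T$, carrying the set $R$.

- At an $x$-split, move to a child that keeps $x$.
- At a $y$-split $R'\cup R''$, move to a child that contains the carried set, if there is one. Otherwise, split the carried set into its intersections with $R'$ and $R''$, and continue in both children.

This divides $R\times X$ by $y$-splits into at most $N$ cells. Each of them, say $\tilde R\times X$, receives the label $j$ of the leaf reached, and

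$$\tilde R\subset R_j,\qquad x\in Z_j,\qquad x\notin S(R_j). \tag{3}$$

We call this *probing $R$ at $x$*. We shall start from $Y$ and probe in rounds, choosing a point separately for each current cell. After $t$ rounds there are at most $N^t$ cells. Each cell $R\times X$ has collected a set $J$ of labels, with $R\subset R_j$ for all $j\in J$.

LEMMA 2.2. *(i) For convex sets $S_1,\dots,S_N\subset\mathbb R^p$, there is a set $W\subset\bigcup_jS_j$ of at most $N^p$ points that meets every nonempty intersection $\bigcap_{j\in J}S_j$ with $J\neq\emptyset$.*

*(ii) For a finite nonempty set $W\subset\mathbb R^p$, there is $c\in\operatorname{conv}W$ such that every convex set missing $c$ contains at most $p|W|/(p+1)$ points of $W$.*

*Proof.* (i) Choose one point in each nonempty intersection, and let $P_j$ be the convex hull of the chosen points lying in $S_j$. Then $P_j$ is a compact subset of $S_j$. The set $P_J=\bigcap_{j\in J}P_j$ is nonempty whenever $\bigcap_{j\in J}S_j$ is.

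Let $w$ be the lexicographic minimum of a nonempty $P_J$. The points lexicographically smaller than $w$ form a nonempty convex set $E$ disjoint from $P_J$. Apply Helly's theorem to $E$ and the sets $P_j$, $j\in J$. The resulting subfamily must include $E$. Hence there is $I\subset J$, with $1\leq|I|\leq p$, such that $E\cap P_I=\emptyset$. Thus $w$ is also the lexicographic minimum of $P_I$. There are at most $N^p$ such sets $I$, and we let $W$ consist of these minima.

(ii) This is the classical centerpoint theorem. Any $p+1$ subsets of $W$, each with more than $p|W|/(p+1)$ points, have a common point. By Helly's theorem, the convex hulls of all such subsets have a common point $c$. □

We can now prove the main upper estimate.

THEOREM 2.3. *If a tree with $N$ leaves proves $\tau$, then so does a reduced tree with at most $N^{1+p(p+1)\ln N}$ leaves.*

*Proof.* Apply Lemma 2.2(i) to $S_j=S(R_j)$. If $W=\emptyset$, every $S_j$ is empty, and one probe of $Y$ at any point suffices.

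Otherwise, for a cell with label set $J$, put

$$W_J=\{w\in W: w\in S_j\text{ for all }j\in J\}.$$

If $W_J\neq\emptyset$, probe the cell at the point $c\in X$ that Lemma 2.2(ii) gives for $W_J$. By (3), each new label $j$ satisfies $c\notin S_j$. Hence, after $t$ rounds,

$$|W_J|\leq N^p\Big(\frac p{p+1}\Big)^t\leq N^pe^{-t/(p+1)} .$$

The process therefore ends after at most $1+p(p+1)\ln N$ rounds.

At a final cell $R\times X$ we have $J\neq\emptyset$ and $W_J=\emptyset$. By the choice of $W$, the sets $S_j$, $j\in J$, have empty intersection. This intersection contains $S(R)$, so $\gamma(R\times X)\geq\tau$. □

The estimate involves neither the dimension of $y$ nor the size of the data. If the multipliers are bounded, we obtain an exponent that is linear in $p$, at the price of a small loss in the bound.

THEOREM 2.4. *Suppose that $X$ has nonempty interior, and let $H>0$. Suppose that each leaf of $T$ has a multiplier $u^j\in\mathbb R^m_+$ such that*

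*(i) $L(\cdot,\cdot,u^j)\geq\tau$ on $R_j\times Z_j$;*

*(ii) the function $\psi_j=h_0+\sum_iu_i^jh_i$ satisfies $\max_X\psi_j-\min_X\psi_j\leq H$.*

*Then, for every $\eta>0$, a reduced tree with at most $N^{1+3p\ln(1+H/\eta)}$ leaves proves $\tau-\eta$.*

*Proof.* Put $v_j=\tau+\psi_j-\min_{Z_j}\psi_j$. This function is convex, is at least $\tau$ on $Z_j$, and is at most $\tau+H$ on $X$. By (1) and (i), we also have $v_j\leq V_{R_j}$.

Let $\kappa=\eta/(H+\eta)$. For a cell with label set $J$, put

$$K_J=\{x\in X:v_j(x)<\tau\text{ for all }j\in J\}.$$

While $\operatorname{vol}K_J\geq\kappa^p\operatorname{vol}X$, probe the cell at the centroid $c$ of $K_J$. Each new label $j$ has $c\in Z_j$. The new convex set therefore misses $c$, and lies in a closed half-space with $c$ on its boundary.

By Grünbaum's theorem [11], a half-space bounded by a hyperplane through the centroid contains at most a fraction $1-1/e$ of the volume of a convex body. Since $-\ln(1-1/e)>1/3$, there are at most $1+3p\ln(1/\kappa)$ rounds.

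Suppose that a final cell $R\times X$ has $V_R(x^*)<\tau-\eta$ for some $x^*\in X$. For $j\in J$ we have $v_j\leq V_{R_j}\leq V_R$. Hence, for all $x\in X$,

$$v_j\big((1-\kappa)x^*+\kappa x\big)<(1-\kappa)(\tau-\eta)+\kappa(\tau+H)=\tau .$$

Thus $K_J$ contains a translate of $\kappa X$, contrary to the stopping rule. By (2), $\gamma(R\times X)\geq\tau-\eta$. □

## 3. Linearly Constrained Quadratic Functions

We now construct quadratic programs on which the rounds of probing cannot be avoided.

Let $X\subset\mathbb R^p$ be a box, divided by successive bisections into boxes $Z_1,\dots,Z_n$. Take $M\geq1$ and affine functions $\theta_j^0,\theta_j^1$ such that

$$\theta_j^b\geq1\ \text{ on }Z_j,\qquad |\theta_j^b|\leq M\ \text{ on }X,\qquad b\in\{0,1\}. \tag{4}$$

Fix an integer $r\geq1$. The concave variables are $n$ *blocks* $y_j\in[0,1]^r$ and one further variable $z\in[0,1]$. The pair $(y,z)$ plays the role of $y$ in (P).

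For $c\in\{0,1\}^r$, let $\pi(c)\in\{0,1\}$ be the parity of the number of its ones. Let $d_c(y_j)=\|y_j-c\|_1$, which is an affine function on $[0,1]^r$. On $B=[0,1]^{nr+1}\times X$ we consider

$$\text{(QP)}\qquad
\begin{aligned}
\min\ \ &\phi=\sum_{j,i}y_{ji}(1-y_{ji})+z(1-z)+\frac z{4M}\\
\text{s.t.}\ \ &\theta_j^{\pi(c)}(x)\leq2M\big(d_c(y_j)+z\big),\qquad j\in\{1,\dots,n\},\ c\in\{0,1\}^r .
\end{aligned}$$

All points of $B$ with $z\geq1/2$ are feasible, and so are those with every $y_{ji}=1/2$. Hence the feasible set has nonempty interior, and $B$ is the smallest box containing it, as in [2].

LEMMA 3.1. *Suppose that $R$ contains $(a,0)$ and $(a',0)$, where $a,a'\in\{0,1\}^{nr}$. Suppose that some $x\in Z$ satisfies $\theta_j^{\pi(a_j)}(x)\leq0$ for every block $j$ with $a_j=a_j'$. Then $\gamma(R\times Z)\leq0$.*

*Proof.* Let $\bar y=(a+a')/2$. If $a_j\neq a_j'$, some coordinate of $\bar y_j$ equals $1/2$. Then $d_c(\bar y_j)\geq1/2$ for all $c$, and the constraints of block $j$ hold by (4). If $a_j=a_j'$, the constraint for $c=a_j$ holds by hypothesis, and the others hold because $d_c(\bar y_j)\geq1$. Thus $(\bar y,0,x)$ is feasible.

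The objective vanishes at $(a,0,x)$ and $(a',0,x)$, and the constraints are affine. For every $u\geq0$, the average of $L$ at these two points is therefore nonpositive. □

PROPOSITION 3.2. *Problem (QP) has $\gamma(B)=0$ and $\alpha=1/(4M)$. A tree of bisections with $n2^r+1$ leaves proves $\alpha$, and it satisfies the hypotheses of Theorem 2.4 with $H=1/2$.*

*Proof.* Since $\phi\geq0$ on $B$, we have $\gamma(B)\geq0$. Lemma 3.1, with $a$ all zeros and $a'$ all ones, gives equality. The feasible points with $y=0$ and $z=1$ show that $\alpha\leq1/(4M)$.

First bisect $z$. On the half $z\geq1/2$, concavity in $z$ gives $\phi\geq1/(4M)$, and we use $u=0$.

On the other half, divide $X$ into the boxes $Z_j$. Over $Z_j$, bisect each of the $r$ variables of block $j$ once. In each resulting leaf there is $c\in\{0,1\}^r$ with $|y_{ji}-c_i|\leq1/2$ for all $i$. Since $t(1-t)\geq t/2$ on $[0,1/2]$, we have $\phi\geq(d_c(y_j)+z)/2$ on this leaf.

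Give the constraint $(j,c)$ the multiplier $1/(4M)$, and all the others the multiplier zero. On the leaf we obtain

$$L=\phi-\frac{d_c(y_j)+z}2+\frac{\theta_j^{\pi(c)}(x)}{4M}\geq\frac1{4M}.$$

The tree thus proves $1/(4M)$, which must equal $\alpha$. By (4), the term in $x$ varies by at most $1/2$ on $X$. □

To estimate reduced trees we use a game. A questioner names distinct indices $j$, one at a time, and a respondent answers each with a bit $b_j$. We say that the functions $\theta_j^b$ *resist $q$ questions* if the respondent can ensure the following: after at most $q$ questions, some $x\in X$ satisfies $\theta_j^{b_j}(x)\leq0$ for every index asked.

PROPOSITION 3.3. *If the functions $\theta_j^b$ resist $q$ questions, then every reduced rectangular tree for (QP) that proves a positive bound has at least $2^{(q+1)(r-1)}$ leaves.*

*Proof.* We walk down the tree at random, assigning values in $\{0,1\}$ to the variables $y_{ji}$. The current box will have three properties:

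- the side of each unassigned variable is $[0,1]$;
- the side of each assigned variable contains its value;
- the side of $z$ contains $0$.

When $z$ or an assigned variable is split, we move to the child that preserves these properties.

When an unassigned variable $y_{ji}$ is split, we give it a value and move to the child containing that value. If block $j$ has other unassigned variables, the value is chosen by a fair coin. Otherwise we ask the respondent question $j$, and choose the value that gives the block parity $b_j$. The block is then *complete*.

Suppose that at most $q$ blocks are complete. Fill the unassigned variables with zeros to obtain $a$, and with ones to obtain $a'$. These vectors differ in every incomplete block. By Lemma 3.1 the current box has a nonpositive bound, so it is not a leaf.

The walk therefore continues until $q+1$ blocks are complete, and we stop it then. At least $(q+1)(r-1)$ coins have been tossed, and the node reached determines their outcomes. Each stopping node thus has probability at most $2^{-(q+1)(r-1)}$. No stopping node descends from another, and the estimate follows. □

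REMARK. For $r\geq2$, the estimate $2^{(q+1)(r-2)}$ holds even with unlimited range reduction. By this we mean that a box may be shrunk in any way that keeps its feasible points at which the convex envelope of $\phi$ on the box is below the positive target.

Indeed, let the walk complete a block as soon as one of its last two unassigned variables is split. Every incomplete block then has at least two unassigned variables. We may therefore give any one unassigned variable a common value, 0 or 1, in both $a$ and $a'$, and still apply Lemma 3.1. For every $x$ consistent with the answers, the resulting midpoint is feasible and has a nonpositive envelope value. Shrinking keeps all these points, so it preserves the three properties and every consistent $x$.

## 4. Two Test Problems

Each problem below has $nr+1$ concave variables and $n2^r$ constraints besides the bounds. Its size is polynomial in the number of leaves in Proposition 3.2.

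TEST PROBLEM 1

Let $x=(w_1,\dots,w_p)$ range over $X=[-p,p]^p$, and write $w_{p+1}=-(w_1+\dots+w_p)$. For $j\in\{1,\dots,p+1\}$, put

$$Z_j=\{x\in X:w_1,\dots,w_{j-1}\geq0,\ w_j\leq0\},\qquad \theta_j^0=\theta_j^1=1-w_j .$$

For $j=p+1$ the last inequality follows from the others. These sets therefore come from successive bisections, and (4) holds with $M=p^2+1$.

THEOREM 4.1. *For all $p,r\geq1$, the optimal value $\alpha>0$ of this problem is proved by a tree of bisections with $N=(p+1)2^r+1$ leaves. Every reduced cover that proves a positive bound, rectangular or not, has at least*

$$2^{(p+1)r}=\Big(\frac{N-1}{p+1}\Big)^{p+1}$$

*cells.*

*Proof.* The first assertion is Proposition 3.2. Suppose that $R$ contains two points $(a,0)$ and $(a',0)$, where $a$ and $a'$ are binary and differ in block $j_0$. Take $w_{j_0}=-p$ and $w_j=1$ for $j\neq j_0$. This defines a point of $X$, and Lemma 3.1 gives $\gamma(R\times X)\leq0$. Hence each cell of the cover accounts for at most one of the $2^{(p+1)r}$ points $(a,0)$. □

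For $r=1$ the two sizes are $2p+3$ and $2^{p+1}$, so the saving is exponential.

TEST PROBLEM 2

Let $p=2s-1$ and $\nu=2^t$, where $s\geq1$ and $t\geq2$ are integers. The convex variables are

$$x=(\xi_1,\dots,\xi_s,w_1,\dots,w_{s-1})\in X=[0,\nu]^s\times[-\nu,\nu]^{s-1}.$$

Write $w_s=-(w_1+\dots+w_{s-1})$, so that $w_1=0$ when $s=1$. For $i\in\{1,\dots,s\}$ and $j\in\{1,\dots,\nu\}$, put

$$Z_{ij}=\{x\in X:w_1,\dots,w_{i-1}\geq0,\ w_i\leq0,\ j-1\leq\xi_i\leq j\},$$

$$\theta_{ij}^0=\xi_i-j+2-w_i,\qquad \theta_{ij}^1=j+1-\xi_i-w_i .$$

These $n=s\nu$ boxes come from successive bisections, and (4) holds with $M=(s+2)\nu$.

THEOREM 4.2. *The optimal value $\alpha>0$ of this problem is proved by a tree of bisections with $N=s2^{t+r}+1$ leaves. Every reduced rectangular tree that proves a positive bound has at least $2^{s(t-2)(r-1)}$ leaves.*

*Proof.* By Propositions 3.2 and 3.3, it suffices to resist $s(t-2)$ questions.

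For each $i$, the respondent keeps integers $A_i<B_i$, initially $0$ and $\nu+1$. If a question $(i,j)$ has $j\leq(A_i+B_i)/2$, the answer is 1 and $A_i$ becomes $\max\{A_i,j\}$. Otherwise the answer is 0 and $B_i$ becomes $\min\{B_i,j\}$.

A question changes at most one length $\ell_i=B_i-A_i$, and leaves at least half of it. After at most $s(t-2)$ questions, the arithmetic mean $\bar\ell$ of the lengths therefore satisfies

$$\bar\ell\geq(\ell_1\cdots\ell_s)^{1/s}\geq(\nu+1)2^{-(t-2)}>4 .$$

Take

$$\xi_i=\frac{A_i+B_i-1}2,\qquad w_i=\frac{\bar\ell-\ell_i}2 .$$

We have $0\leq\xi_i\leq\nu$, $|w_i|\leq\nu/2$ and $\sum_iw_i=0$, so this defines a point $x\in X$. An answer $b=0$ to $(i,j)$ implies $j\geq B_i$, and an answer $b=1$ implies $j\leq A_i$. In either case,

$$\theta_{ij}^b(x)\leq\frac{3-\ell_i}2-w_i=\frac{3-\bar\ell}2<0 .\qquad\square$$

With $s=1$ and $t=r$, one convex variable reduces the tree from at least $2^{(r-1)(r-2)}$ leaves to $4^r+1$.

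COROLLARY 4.3. *Fix $p\geq1$, and consider separable quadratic programs over polytopes with $p$ convex variables.*

*(i) Among bounds proved by a rectangular cover with at most $N$ cells, the worst-case size of a smallest reduced rectangular cover proving the same bound is $\Theta(N^{p+1})$.*

*(ii) For rectangular trees, the corresponding worst-case size is $N^{\Theta(\log N)}$.*

*Proof.* For (i), combine Theorems 1.2 and 4.1, taking $r$ as large as $N$ permits. For (ii), combine Theorems 2.3 and 4.2 in the same way, with $t=r$. If $p$ is even, add to Test Problem 2 a variable that occurs only in its own bounds. □

REMARK. Test Problem 2 also shows that the exponent in Theorem 2.4 is optimal up to an absolute constant. Take $\tau=\alpha$ and $\eta=\alpha/2$, so that $H/\eta=4(s+2)2^t$. If $3\leq t\leq r$ and $s\leq2^t$, then $\log N=O(r)$ and $\log(1+H/\eta)=O(t)$. Theorem 4.2 gives $N^{\Omega(p\log(1+H/\eta))}$ leaves. The choice $t=r$ gives the entry $N^{\Omega(p\log N)}$ in the table of the Introduction.

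REMARK. The convex variables can be made strictly convex. Add $\delta\|x\|^2$ to $\phi$, where $\delta>0$ and $\delta\max_X\|x\|^2\leq\alpha/4$. No dual bound decreases, and $\alpha$ is unchanged because $0\in X$ in both problems. The conclusion of Lemma 3.1 becomes $\gamma(R\times Z)\leq\alpha/4$. The estimates of Theorems 4.1 and 4.2 then apply to every bound greater than $\alpha/4$.

## 5. Concluding Remarks

A split of a convex variable has no immediate effect on the bound. Its value is that different concave variables can afterwards be split on its two sides. Longest-side bisection makes no use of this freedom, and a rule that selects splits by their immediate gain does not detect it.

Two limitations remain.

(1) For trees with no loss in the bound, the exponent of $N$ is determined only for fixed $p$. For large $N$ it lies between constant multiples of $p\log N$ and $p^2\log N$.

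(2) The upper estimates concern Lagrangian bounds under assumption (1), without range reduction. They do not cover relaxations that multiply the bounds on $x$ by other constraints. They compare the sizes of trees, and do not provide a rule for finding a smallest one.
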